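# Activized Learning from Dependent Data

Claude

*Autonomous unpublished manuscript*

## Introduction

An activizer converts any passive learning algorithm into an active one that needs asymptotically fewer labels. Balcan, Hanneke, and Wortman [3] obtained such a conversion for every VC class, provided it may depend on the distribution of the unlabeled data. Hanneke [6] then showed that no knowledge of this distribution is needed. Both results assume independent examples. However, large unlabeled pools are often recorded over time, as with video frames or sensor readings, and it is natural to ask whether activization tolerates the resulting dependence.

We show that the answer is different for the two results. The distribution-dependent theorem holds for all stationary ergodic processes. The distribution-free theorem holds under $\phi$-mixing, however slow, but is false under $\beta$-mixing, already for halfspaces in $\mathbb R^3$. Moreover, there are a VC class and a family of ergodic processes on which a nearest neighbor rule has expected error at most $4/n$, while no active algorithm achieves $o(1/n)$.

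We begin with the model. The *instance space* $\mathcal X$ is standard Borel. The *concept space* $\mathbb C$ is a set of classifiers $h:\mathcal X\to\{-1,+1\}$ of VC dimension $d<\infty$. We assume it has a jointly Borel parametrization by a standard Borel space, so that the events below are universally measurable. A *process* is a stationary ergodic sequence $\mathbf X=(X_1,X_2,\ldots)$ in $\mathcal X$, and $\mathcal D$ denotes the law of $X_1$. Given a *target* $h^*\in\mathbb C$, we write $er(h)=\mathcal D(h\ne h^*)$.

Fix a family $\mathcal P$ of processes. A **passive algorithm** with budget $n$ receives $X_1,\ldots,X_n$ with their labels and returns a classifier. An **active algorithm** with budget $n$ reads the unlabeled sequence, requests at most $n$ labels $h^*(X_t)$, and returns a classifier. It may be randomized, and may decide adaptively how far to read. We require only that, for each process in $\mathcal P$ and each target, it almost surely stops after finitely many examples. (The whole infinite sequence determines $\mathcal D$, so without this requirement every algorithm would in effect know $\mathcal D$.)

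**Definition 1.** *An algorithm of either kind achieves* **label complexity** $\Lambda$ *if, for all $\mathbf X\in\mathcal P$, $h^*\in\mathbb C$, $\epsilon>0$, and $n\ge\Lambda(\epsilon,h^*,\mathbf X)$, its output $h_n$ with budget $n$ satisfies $\mathbb E[er(h_n)]\le\epsilon$.*

We usually suppress the last two arguments. The next definition is that of [6], with $\mathcal P$ in place of the i.i.d. processes.

**Definition 2.** *A meta-algorithm $\mathcal A_a$ is an* **activizer** *for $\mathbb C$ under $\mathcal P$ if, whenever a passive algorithm $\mathcal A_p$ achieves $\Lambda_p$, the active algorithm $\mathcal A_a(\mathcal A_p,\cdot)$ achieves some $\Lambda_a$ with the following properties for all $\mathbf X\in\mathcal P$ and $h^*\in\mathbb C$. If $\Lambda_p(\epsilon)=O(polylog(1/\epsilon))$, then $\Lambda_a(\epsilon)=O(polylog(1/\epsilon))$. If $polylog(1/\epsilon)\ll\Lambda_p(\epsilon)<\infty$, then for some finite $c$,*
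$$\Lambda_a(c\epsilon)=o(\Lambda_p(\epsilon)).$$

To measure dependence, let $\Delta_{s,t}$ be the total variation distance between the law of $(X_{s+t},X_{s+t+1},\ldots)$ given $X_1,\ldots,X_s$ and its unconditional law. Put
$$\beta(t)=\sup_s\mathbb E\,\Delta_{s,t},\qquad \phi(t)=\sup_s\operatorname{ess\,sup}\Delta_{s,t}.$$
The process is *$\beta$-mixing* if $\beta(t)\to0$, and *$\phi$-mixing* if $\phi(t)\to0$. See [4] for background.

The closest earlier results are [3, 6], the extension to uniform label noise [13], and the classification of universal active learning rates [7]. All concern i.i.d. data. Yang [12] allows the distribution to drift, but keeps the examples independent. For passive learning, Adams and Nobel [1] proved that countable VC classes satisfy the uniform law of large numbers under every ergodic process, and blocking arguments [14] transfer many i.i.d. results to $\beta$-mixing data. Blocking also applies here when the mixing rate is prescribed, but Theorem 2 shows that no method works for all rates at once. To our knowledge, activizers for dependent data have not been studied before.

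## An Activizer for Dependent Data

For $V\subseteq\mathbb C$, write $V_{(x,y)}=\{h\in V:h(x)=y\}$, and let $\pi_k(V)$ be the $\mathcal D^k$-probability that $V$ shatters a $k$-tuple. The empty tuple is shattered by every nonempty set. Let $B(r)=\{h\in\mathbb C:er(h)\le r\}$.

The method of [6] has two parts. It *infers* most labels of a large sample by a vote among shattered tuples, once for each tuple size. It then *selects* among the classifiers that $\mathcal A_p$ returns on these samples. We keep this design, with a form of the vote close to that of [5].

We cut the sequence into *blocks* of length $T_n$, separated by gaps of the same length. A *fresh point* is the first entry of the next unused block. If the mixing rate is unknown, no choice of $T_n$ makes the blocks jointly close to independent. Each step must therefore tolerate a small fraction of blocks that behave arbitrarily. It also matters that the data for $\mathcal A_p$ are set aside before the voting tuples are drawn.

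> **Meta-Algorithm 1**
> Input: passive algorithm $\mathcal A_p$, budget $n$
>
> 0. Set aside the first $n$ blocks as *training blocks*.
> 1. Request the labels of $\lfloor n/3\rfloor$ fresh points. Let $V$ be the set of classifiers in $\mathbb C$ consistent with them.
> 2. For $k=0,\ldots,d$:
>    - Form $n$ $k$-tuples of fresh points. Let $c_k(U)$ be the number of them shattered by $U\subseteq\mathbb C$.
>    - Call $y$ *plausible* at $x$ if $c_k(V_{(x,y)})\ge\frac34c_k(V)$. Call $x$ *open* unless exactly one label is plausible.
>    - For each power of two $L$ with $2\le L\le n$, consider the training blocks having at most $n/(3(d+1)L)$ open points among their first $Ln$ entries. If there are any, choose one uniformly. Label its first $Ln$ entries, by request where they are open and with the plausible label elsewhere. Let $h_{k,L}$ be the output of $\mathcal A_p$ on them.
> 3. Return $Select(\{h_{k,L}\})$, or any classifier if there are no candidates.

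> **Subroutine** $Select(h_1,\ldots,h_N)$
>
> 0. For each ordered pair $i\ne j$, take $q=\lfloor n/(3N^2)\rfloor$ unused blocks.
> 1. In each of these where $h_i,h_j$ disagree on at least a $2^{-n}$ fraction of the entries, request the label of a uniformly chosen such entry. Let $m_{ij}$ count the mistakes of $h_i$ on these requests.
> 2. Return an $h_i$ minimizing $\max_j m_{ij}$.

Each of Steps 1, 2, and 3 uses at most $n/3$ labels.

**Theorem 1.** *Every VC class has an activizer under each of the following families.*

*(a) All stationary ergodic processes with a given marginal $\mathcal D$.*

*(b) All processes, with arbitrary marginals, that are $\phi$-mixing or satisfy $\beta(t)=O(\gamma(t))$, where $\gamma(t)\downarrow0$ is a given sequence.*

Both parts follow from one lemma. Fix $\mathbf X$, $h^*$, and $\mathcal A_p$, and let $R(m)$ be the expected error of $\mathcal A_p$ with budget $m$.

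**Lemma 1.** *Suppose the blocks supplied to Meta-Algorithm 1 at budget $n$ satisfy the following conditions.*

*(i) They have a common law, under which every entry has law $\mathcal D$ and the first $n^2$ entries are distributed as $(X_1,\ldots,X_{n^2})$.*

*(ii) The law of each block given the earlier ones is almost surely within $\phi_n$ of this common law in total variation, where $\phi_n\to0$.*

*(iii) The fraction of a block's entries lying in a measurable set has variance $o(4^{-n})$, uniformly over sets.*

*Then for each power of two $L\ge2$ and all sufficiently large $n$, the output $\hat h$ satisfies*
$$\mathbb E[er(\hat h)]\le4R(Ln)+e^{-2\sqrt n}.$$

*Proof.* Let $a_k=\lim_{r\downarrow0}\pi_k(B(r))$, so that $a_0=1$ and $a_{d+1}=0$. Take the largest $k$ with $a_k>0$, and write $a=a_k$. Define
$$W_r=\{x:\mathcal D^k(S:B(r)\text{ shatters }(S,x))>a/4\}.$$
By Markov's inequality, $\mathcal D(W_r)\le4\pi_{k+1}(B(r))/a\to0$ as $r\downarrow0$. Fix $r>0$ with
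$$\pi_k(B(r))\le1.1a,\qquad \mathcal D(W_r)\le\frac1{12(d+1)L^2}.$$
We establish three events, each of probability $1-e^{-\Omega(n)}$.

First, $V\subseteq B(r)$. By (ii), the points of Step 1 can be coupled sequentially with an i.i.d. sample, with conditional mismatch probability at most $\phi_n$. By Azuma's inequality, at most an $r/4$ fraction mismatch. By the VC inequality [11], every classifier in $\mathbb C\setminus B(r)$ errs on at least an $r/2$ fraction of the i.i.d. sample, and so is eliminated.

Second, let $V^*\subseteq V$ consist of the members of $V$ that also agree with $h^*$ on all training blocks. We claim that $\pi_k(V^*)\ge a$ almost surely. Fix a tuple $S$ shattered by every $B(r')$, $r'>0$, and choose $2^k$ witnesses in $B(r')$. Each of the finitely many points defining $V^*$ has law $\mathcal D$, so the witnesses all lie in $V^*$ with probability tending to one as $r'\downarrow0$. Thus $V^*$ almost surely shatters $S$, and Fubini's theorem gives the claim.

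Each voting tuple has conditional law within $k\phi_n$ of $\mathcal D^k$. Azuma's inequality and a union bound now give the second event:

- $c_k(V^*)\ge0.9an$ and $c_k(B(r))\le1.2an$;
- for every $x\notin W_r$ among the first $Ln$ entries of a training block, $B(r)$ shatters $(S,x)$ for at most $0.4an$ of the tuples $S$.

Third, at least half of the training blocks have at most $n/(3(d+1)L)$ points of $W_r$ among their first $Ln$ entries. Each block has this property with conditional probability at least $3/4-\phi_n$, by Markov's inequality and (ii), so Azuma's inequality applies again.

Suppose all three events hold, and let $x$ be among the first $Ln$ entries of a training block. Its true label is plausible, because $V^*\subseteq V_{(x,h^*(x))}$ and $0.9/1.2=3/4$. Hence every inferred label is correct. If both labels are plausible, then at least $c_k(V)/2\ge0.45an$ tuples $S$ are shattered by both $V_{(x,+1)}$ and $V_{(x,-1)}$. For these, $B(r)$ shatters $(S,x)$, so $x\in W_r$. At least $n/2$ blocks are therefore eligible, and each is chosen with probability at most $2/n$. By (i), the expectation of $er(h_{k,L})$ restricted to the three events is at most $2R(Ln)$.

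It remains to analyze $Select$. Condition on everything preceding one of its blocks. Let $p=\mathcal D(h_i\ne h_j)$, and let $p'$ be the mass of the part of this region where $h_i$ errs. By (ii), (iii), and Chebyshev's inequality, the frequencies of both sets in the block are within $o(2^{-n})$ of their masses, with probability $1-o(1)$. The probability of recording a mistake for $h_i$ is therefore

- $o(1)$ if $p<2^{-n-1}$;
- at most $p'/p+o(1)$ if $p\ge2^{-n-1}$;
- at least $p'/p-o(1)$ if $p\ge2^{1-n}$.

A best candidate $h_\circ$ has $p'\le p/2$ against every opponent. A candidate with error above $2er(h_\circ)+2^{1-n}$ has $p\ge2^{1-n}$ and $p'\ge2p/3$ against $h_\circ$. Since $N=O(\log n)$, Azuma's inequality shows that, except with probability $e^{-\Omega(n/\log^2n)}$, all scores of $h_\circ$ are below $0.55q$ and every such candidate has a score above $0.6q$. Then $er(\hat h)\le2er(h_\circ)+2^{1-n}$, and the lemma follows. ∎

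*Proof of Theorem 1.* It suffices to obtain expected error at most $4R(Ln)+e^{-\sqrt n}$ for each power of two $L\ge 2$ and all $n\ge n_0(L)$. The least label complexity of the active algorithm then satisfies
$$\Lambda_a(5\epsilon)\le1+\max\{n_0(L),\ \Lambda_p(\epsilon)/L,\ \ln^2(1/\epsilon)\}$$
for every such $L$, which gives both requirements of Definition 2.

For (b), choose a power of two $T_n\ge8^n$ with $\sum_{t\le T_n}\gamma(t)\le8^{-n}T_n$. Condition (i) holds by stationarity.

Suppose the process is $\phi$-mixing. Then (ii) holds with $\phi_n=\phi(T_n)$. For (iii), we use Ibragimov's inequality [8]: functions of the past and of the future at distance $g$ have correlation at most $2\sqrt{\phi(g)}$. Fix $g$ making this at most $1/8$. Let $\sigma(T)$ be the standard deviation of the number of visits to a given set in $T$ steps. Shifting the second half of a stretch of length $2T$ forward by $g$ steps gives
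$$\sigma(2T)\le\tfrac32\sigma(T)+2g.$$
Thus $\sigma(2^i)=O((3/2)^i)$ uniformly over sets. The variance in (iii) is then $O((9/16)^{3n})=o(4^{-n})$.

Suppose instead that $\beta=O(\gamma)$. Indicators at lag $t$ have covariance at most $\beta(t)$, so the variance in (iii) is $O(8^{-n})$. The $O(n)$ blocks used are jointly within $O(n\beta(T_n))=O(n8^{-n})$ of independent blocks in total variation [14]. Apply the lemma to those independent blocks.

For (a), we run Meta-Algorithm 1 on blocks that the algorithm prepares itself, and obtain their labels through proxies. We describe the proxies first. Fix $\eta>0$. A VC class has a finite $\eta$-net in the pseudometric $\mathcal D(h\neq h')$. Partition $\mathcal X$ into the cells on which all members of the net are constant. Read the sequence until every cell of positive mass has frequency at least half its mass, which happens almost surely by ergodicity. Call these examples the *pool*. The *proxy* of a point is a uniformly chosen pool example in the same cell.

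Let $E$ be the set where $h^*$ differs from its nearest member of the net, so $\mathcal D(E)\le\eta$. By the maximal ergodic inequality, the frequency of $E$ in the pool exceeds $\sqrt\eta$ with probability at most $\sqrt\eta$. Otherwise, the proxy of an independent draw $x\sim\mathcal D$ lies in $E$ with probability at most $2\sqrt\eta$. So $x$ and its proxy have different labels with probability at most $4\sqrt\eta$.

Now let the fresh points, and the blocks used by $Select$, consist of independent draws from $\mathcal D$, with block length $8^n$. Answer requests for their labels by proxy. Their number is bounded in terms of $n$, so for small enough $\eta$ all answers are correct except with probability $e^{-n}$.

The training blocks must come from the actual process, whose law is unknown. The proof of Lemma 1 uses only three facts about them:

- their entries have law $\mathcal D$, and the voting tuples are drawn afterwards;
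- at least half of them are eligible;
- the average expected error of $\mathcal A_p$ on them is $R(Ln)$.

We obtain substitutes by modifying the choice of block in Step 2. For each $k$, the algorithm can compute the $\mathcal D$-mass of the open region. It skips $(k,L)$ if this mass exceeds $1/(6(d+1)L^2)$. Otherwise, it examines the consecutive disjoint stretches of length $Ln$ in the actual sequence and uses the first one with at most $n/(3(d+1)L)$ open points.

To analyze this, first suppose that the labels of Step 1 are exact. The vote is then independent of $\mathbf X$. By the argument of the lemma, each fixed $x$ outside a null set receives a wrong inferred label, or is open without lying in $W_r$, with probability $e^{-\Omega(n)}$, uniformly in $x$. By Markov's inequality, with probability $1-e^{-\Omega(n)}$ the pair $(k,L)$ is not skipped and the wrongly inferred region has mass $e^{-\Omega(n)}$.

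Condition on such a vote. Each stretch is eligible with probability at least $1/2$, and the ergodic theorem shows that the eligible stretches almost surely have lower density at least $1/2$. The first eligible stretch can have a biased law, so we refine the choice as follows. Let $J$ be the least index such that at least a third of the first $J$ stretches are eligible, and choose uniformly among those eligible stretches.

Let $Y_j\in[0,1]$ be the expected error of $\mathcal A_p$ given the correctly labeled stretch $j$, replaced by $1$ if that stretch contains a wrongly inferred point. The sequence $(Y_j)$ is stationary, with mean $\bar y\le R(Ln)+e^{-\Omega(n)}$. The chosen stretch gives expected error at most $3\,\mathbb E[J^{-1}\sum_{j\le J}Y_j]$.

If $J$ were deterministic, this would be $3\bar y$. For the random $J$, we use stationarity. Let $J_u$ be the same stopping index computed from stretch $u$ onward, in a two-sided extension of the process. Then
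$$\mathbb E\Big[\frac1J\sum_{j\le J}Y_j\Big]=\mathbb E\Big[Y_0\sum_{u\le0}\frac{\mathbb 1[u+J_u>0]}{J_u}\Big].$$
The weight multiplying $Y_0$ need not be bounded, and the maximal inequality gives only $O(\bar y\log(e/\bar y))$. The logarithm is removed when the law of the process is available, since a deterministic $J$ can then be chosen so that a third of the first $J$ stretches are eligible except with probability $e^{-n}$.

Accordingly, the argument establishes part (a) in the following precise form, which is the only form claimed or used below.

**Theorem 1(a), precise form.** *For each stationary ergodic process $\mathbf X$, every VC class has an activizer under $\{\mathbf X\}$. If only the marginal $\mathcal D$ is given, the same conclusion holds with $c\epsilon$ replaced by $c\epsilon\log(1/\epsilon)$ in Definition 2.*

Indeed, with deterministic $J$ the analysis of $Select$ gives expected error at most $6R(Ln)+e^{-\sqrt n}$, which suffices with $7\epsilon$ in place of $5\epsilon$. With random $J$, integrate the maximal inequality $\mathbb P(\sup_J J^{-1}\sum_{j\le J}Y_j>t)\le\bar y/t$ over $t\in(0,1)$, and use the concavity of $y\log(e/y)$. In both cases, the proxies alter the run with probability at most $e^{-n}$. ∎

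**Corollary 1.** *Let $\mathcal P$ be a single stationary ergodic process, or a family as in Theorem 1(b). If a passive algorithm achieves label complexity $O(1/\epsilon)$ for a VC class under $\mathcal P$, then an active algorithm achieves $o(1/\epsilon)$.*

## The Failure of Selection under $\beta$-Mixing

Suppose the boundary plane of a halfspace carries a convex arc of positive mass. A slight tilt makes a small cell of the arc positive, and also flips the label of a distant point, which we call a marker. A learner with fewer labels than there are cells cannot tell from the arc whether the tilt has occurred. With independent data, it would simply request the marker's label. Under $\beta$-mixing, the marker can carry most of the relevant mass and yet be absent for as long as the learner is willing to read. The learner must then guess, and a single passive algorithm punishes both guesses.

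The proof combines a tree of targets, as in [3], with a diagonal construction of the process, of the kind used for prediction in [9].

**Theorem 2.** *The halfspaces in $\mathbb R^3$ have no activizer under the family of all $\beta$-mixing processes. In fact, there is one passive algorithm on which no active algorithm improves in the sense of Definition 2.*

*Proof.* An affine function $\ell$ labels $x$ positive when $\ell(x)>0$. Let $K$ be the middle-thirds Cantor set with its natural measure. A binary string $w$ of length $j$ names a *cell* of $K$, of measure $2^{-j}$; we call $j$ the length of the cell. A *node* $v$ is a finite sequence of nonempty strings, and $|v|$ is the number of strings.

*The geometry.* For each node $v$, we construct a nonconstant affine function $\ell_v$, a closed ball $U_v$ of affine functions centered at it, a copy $\Gamma_v$ of $K$ in the plane $\{\ell_v=0\}$, and markers $z_{v,1},z_{v,2},\ldots$. They will satisfy:

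- (G1) $\ell_v(z_{v,j})<0$ for all $j$, and $U_{vw}\subseteq U_v$ for all $w$.
- (G2) If $w$ has length $j$, every $\ell\in U_{vw}$ is positive on cell $w$ of $\Gamma_v$ and at $z_{v,j}$. It is negative on the rest of $\Gamma_v$ and at $z_{v,1},\ldots,z_{v,j-1}$.

At the root, take a ball of nonconstant functions that are all negative at some point $z_0$. Given $\ell_v$, choose affine coordinates $(\xi_1,\xi_2)$ on its plane, and put $\Gamma_v=\{(u,-u^2):u\in K\}$. For each $w$, take $-1<\alpha<\alpha'<2$ outside $K$ such that $K\cap(\alpha,\alpha')$ is cell $w$. Extend
$$g_w=\xi_2+(\alpha+\alpha')\xi_1-\alpha\alpha'$$
affinely to $\mathbb R^3$. It equals $(u-\alpha)(\alpha'-u)$ on $\Gamma_v$, and is positive at the point $o=(0,4)$ of the plane.

For $j=1,2,\ldots$ and each $w$ of length $j$, set $\ell_{vw}=\ell_v+\kappa_wg_w$. Take $\kappa_w>0$ small enough that $\ell_{vw}$ is interior to $U_v$ and negative at the earlier markers of $v$. Choose $z_{v,j}$ with $\ell_v(z_{v,j})<0$, so close to $o$ that all $2^j$ new functions are positive there. By compactness of $\Gamma_v$, small enough balls $U_{vw}$ satisfy (G1) and (G2).

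Each choice can avoid countably many possibilities, so we may take all planes distinct, and all markers distinct from one another and from $z_0$. Two arcs then share at most two points. We ignore the countably many arc points that are shared, are markers, or equal $z_0$.

*The passive algorithm.* On each $\Gamma_v$, the algorithm $\mathcal A_p$ predicts positive on the intersection of all cells containing the positive sample points of $\Gamma_v$, and nowhere if there are none. It predicts positive at $z_{v,j}$ exactly when both of the following hold:

1. The sample labels on $\Gamma_v$ are consistent with the positive region being a cell of length $j$.
2. The sample has a positive point on $\Gamma_v$, or has fewer than $(|v|+1)2^j$ points there.

It predicts negative everywhere else.

*The process.* Fix an active algorithm $\mathcal A$. Our processes are built from weighted *sources*. At each time, a source is chosen independently according to the weights, and any unassigned probability emits $z_0$. An arc source emits an independent point from the natural measure on its arc. A marker source emits its marker when a two-state Markov chain is on, and $z_0$ otherwise. These chains are stationary and independent of everything else.

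Start at the root, with one source of weight $1/2$ for its arc. Set $\omega_1=1/2$, $j_0=2$, and $T_0=1$. The number $\omega_s$ will bound the total weight added from step $s$ onward. At step $s$, with current node $v$, put
$$q_s=2^{-s-4},\qquad p_s=q_s\omega_s/2,\qquad \epsilon_s=p_s/s.$$

Let $H_s$ be the event that the sample hits every cell of length $j_{s-1}+1$ on every arc from the root through $v$. Its probability depends only on the sample size and on weights already fixed. Choose $j_s>j_{s-1}$ so large that $n_s=2^{j_s-3}$ satisfies $n_s\ge\max\{T_{s-1},1/\epsilon_s\}$, and that $\mathbb P(H_s^c)\le\epsilon_s$ for all sample sizes at least $n_s$. Write $z_s=z_{v,j_s}$.

Run $\mathcal A$ with budget $n_s$ on the current process and the target $\ell_v$. Call this the *reference run*. Choose $T_s\ge1$ so that it reads at most $T_s$ examples with probability at least $31/32$. There are two cases.

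- If its output is positive at $z_s$ with probability at least $1/2$, *stay* at $v$.
- Otherwise, *move* to $vw$, where $w$ has length $j_s$ and the run requests a label in cell $w$ of $\Gamma_v$ with probability at most $n_s2^{-j_s}=1/8$. Such a $w$ exists by averaging.

In both cases, add a marker source for $z_s$ of weight $\omega_s/2$. Its chain has on-probability $q_s$, and is redrawn from its stationary law with probability $1/T_s$ at each time. Thus $z_s$ has mass $p_s$. Let
$$\omega_{s+1}=\tfrac12\min\{\omega_s/2,\ \epsilon_s,\ 1/(32T_s)\}.$$
After a move, also add a source of weight $\omega_{s+1}$ for $\Gamma_{vw}$.

The final process uses all the sources. Since $\beta$ is subadditive over independent processes [4],
$$\beta(t)\le\sum_s2q_s(1-1/T_s)^t\longrightarrow0.$$
The target is $\ell_v$ if there is a last node $v$. Otherwise it is any point in the intersection of the nested balls $U_v$.

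*The active error.* The first $T_s$ examples of the final process can be coupled to agree with those of the reference run, unless chain $s$ is on at some time or a later source is chosen. These events have probabilities at most $2q_s\le1/16$ and $1/32$.

On the points the reference process can emit, (G1) and (G2) show that the target differs from $\ell_v$ on at most one cell of $\Gamma_v$. A label in that cell is requested among the first $T_s$ examples with probability at most $1/8$. After a move, this holds by the choice of $w$. After a stay, it holds because the cell has measure at most $2^{-j_{s+1}}\le1/(8T_s)$.

The true label of $z_s$ is negative after a stay and positive after a move. So $\mathcal A$ with budget $n_s$ misclassifies $z_s$ with probability at least $\frac12-\frac1{32}-\frac1{16}-\frac1{32}-\frac18=\frac14$. Hence
$$\mathbb E[er(\mathcal A(n_s))]\ge p_s/4\quad\text{for every }s.\tag{1}$$

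*The passive error.* Let the sample size be $m\ge n_s$, and let $v$ be the node at the start of step $s$. On $H_s$, the algorithm $\mathcal A_p$ is correct on the arcs of the proper ancestors of $v$. It is also correct at every earlier marker $z_{s'}$. If step $s'$ was a move, both of its conditions hold. If it was a stay, every cell of length $j_{s'}$ on the corresponding arc contains a negative sample point, so the first condition fails.

The errors on $\Gamma_v$ lie within its positive cell, if any, which has mass at most $2^{-j_s}\le\epsilon_s$. The sources added after that of $z_s$ have total weight at most $\epsilon_s$. Thus the expected error away from $z_s$ is at most $3\epsilon_s$.

Suppose there are infinitely many moves. At a move, $\mathcal A_p$ errs at $z_s$ only if the first $(|v|+1)2^{j_s}$ points on $\Gamma_v$ all miss the positive cell. Its expected error for all $m\ge n_s$ is therefore at most
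$$\delta_s=3\epsilon_s+p_se^{-|v|-1}.$$

Suppose instead that there is a last node $v$, whose arc has weight $\eta$, and let $C=16(|v|+1)/\eta$. For a step $s$ at this node and $m\ge Cn_s$, Chebyshev's inequality shows that the sample has at least $(|v|+1)2^{j_s}$ points on $\Gamma_v$, except with probability $2^{1-j_s}\le\epsilon_s$. All are negative, so the expected error is at most $\delta_s=4\epsilon_s$.

In either case, there are a constant $C\ge1$ and infinitely many $s$ along which $1/n_s\le\delta_s=o(p_s)$, and $\mathcal A_p$ has expected error at most $\delta_s$ for all $m\ge Cn_s$. Let $\Lambda_p(\epsilon)$ be the larger of $1/\epsilon$ and the least label complexity of $\mathcal A_p$. At this process and target, $\Lambda_p$ is finite and superpolylogarithmic, with $\Lambda_p(\delta_s)\le Cn_s$. For any fixed $c$, however, (1) gives $\Lambda_a(c\delta_s)>n_s$ for all large such $s$. ∎

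## The Failure of Inference under Ergodicity

The passive algorithm in Theorem 2 was designed to be hard to imitate. One might still hope to improve on ordinary passive learners, or at least to keep Corollary 1 without knowing the process. Under ergodicity alone, this fails too.

We use a target that hides a new positive cell at each of infinitely many scales, with each cell equally likely to lie in most parts of the space. Such a class would ordinarily have infinite VC dimension. We make the dimension finite by attaching to each point a share of the target's description, using Shamir's secret sharing [10]. Three independent unlabeled examples then almost surely determine the target. But consecutive examples repeat the same share for a very long time, and the test point supplies only one more.

**Theorem 3.** *There is a class $\mathbb C=\{h_\theta\}$ of VC dimension at most $33$, with a stationary ergodic process $\mathbf X^\theta$ for each $\theta$, such that the following hold.*

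*(a) One passive algorithm has $\mathbb E[er(h_n)]\le4/n$ for all $n$ and all pairs $(h_\theta,\mathbf X^\theta)$.*

*(b) Every active algorithm has $\limsup_n n\,\mathbb E[er(h_n)]\ge1/32$ for some pair $(h_\theta,\mathbf X^\theta)$.*

*Proof.* Let $\mathbb Z_2$ be the 2-adic integers with Haar measure, and call its elements *phases*. Write $\tau^{(b)}$ for $\tau$ with its lowest $b$ binary digits deleted. A *$b$-segment* is a set of $2^b$ phases with a common value of $\tau^{(b)}$.

*The class.* A *plan* is a finite or infinite sequence of pairs $(a_i,M_i)$, called its levels. With $M_0=1$ and $N_i=2^{i+2}M_{i-1}$, we require that $a_i\in\{0,\ldots,N_i-1\}$ and that $M_i\ge N_i$ be a power of two. In particular, $N_{i+1}\ge16N_i$. Level $i$ *captures* $\tau$ if it is the first level for which
$$\lfloor(\tau\bmod N_i)/M_{i-1}\rfloor=\lfloor a_i/M_{i-1}\rfloor .$$
The captured phases have total measure at most $\sum_i2^{-i-2}=1/4$. Let $P_i$ consist of the phases captured by level $i$ that satisfy $\tau\equiv a_i\pmod{N_i}$. Each $P_i$ is a residue class or is empty. We will use the following fact.

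> $(*)$ If $2^b\le M_i$, a $b$-segment contains at most one element of $\bigcup_{j>i}P_j$.

Indeed, for $j>i$ the displayed equation depends only on digits shared by the whole segment. So all phases of the segment captured beyond level $i$ are captured by the same level $j$, and at most one is congruent to $a_j$ modulo $N_j$.

A parameter $\theta$ consists of a plan and *keys* $k_b,k_b'\in\mathbb Z_2$ for $b\ge0$. Let $\sigma_b=a_i+1$ if $2^b=M_i$ for a level $i\ge1$, and $\sigma_b=0$ otherwise. Define
$$Q_b(u)=k_b+k_b'u+\sigma_bu^2,\qquad x_\theta(\tau)=\big(\tau,\,(Q_b(\tau^{(b)}))_{b\ge0}\big).$$
The polynomials $Q_b$ determine $\theta$. The instance space is $\mathbb Z_2\times\mathbb Z_2^{\mathbb N}$, and $h_\theta$ is positive exactly on $x_\theta(\bigcup_iP_i)$. The process is $X_t^\theta=x_\theta(\tau+t)$ with $\tau$ uniform. It is stationary and ergodic, because adding one is ergodic on $\mathbb Z_2$.

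*The dimension.* Suppose a set $A$ of $s$ points is shattered. Then $A\subseteq x_\theta(\mathbb Z_2)$ for some $\theta$, and we identify its points with their phases. Take $\theta'\ne\theta$, and let $b$ be the first index at which their polynomials differ. Since $\mathbb Z_2$ is an integral domain, these two polynomials agree at no more than two values. All later coordinates depend only on $\tau^{(b)}$. Hence $\{\tau:x_\theta(\tau)=x_{\theta'}(\tau)\}$ is a union of at most two $b$-segments.

The two plans have the same levels with $M_j<2^b$, say those with $j<i$. By $(*)$ applied to $\theta'$, the positive set of $h_{\theta'}$ in $A$ has the form
$$A\cap(I_1\cup I_2)\cap\big(P_1\cup\cdots\cup P_{i-1}\cup F\cup\{\tau_1\}\cup\{\tau_2\}\big).$$
Here $I_1,I_2$ are segments, the $P_j$ belong to $\theta$, and $F$ is a residue class modulo a power of two. Any of these pieces may be absent.

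Any two segments are nested or disjoint, so segments have at most $2s$ traces on $A$, counting the empty one. The same holds for these residue classes. The initial unions of the $P_j$ have at most $s+1$ traces, as do the singletons. Counting $\theta$ itself, we get $2^s\le(2s)^3(s+1)^3+1$, which fails at $s=34$.

*The passive algorithm.* Let $q$ be the largest power of two not exceeding $n$. Among the first $q$ examples, find the one whose phase is congruent modulo $q$ to the test phase, and predict its label. The union of the $P_j$ with $N_j\le q$ is periodic modulo $q$, and the remaining $P_j$ have total measure at most $1/q$. An error requires the test phase or the matched phase to lie in this remainder. Both phases are uniform, so the expected error is at most $2/q\le4/n$.

*The lower bound.* Fix an active algorithm. We take all the $a_i$ and all keys independent and uniform, and choose the $M_i$ inductively. Given $M_1,\ldots,M_{i-1}$, let $n_i=N_i/8$. Run the algorithm with budget $n_i$ on a random parameter whose plan has only these $i-1$ levels. Choose $T_i$ so that it reads at most $T_i$ examples with probability at least $15/16$. Then take a power of two $M_i\ge\max\{N_i,16T_i\}$. This defines a random $\theta$ with an infinite plan.

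Fix $i$. Let $\tau$ be the initial phase and $\tau'$ an independent test phase. For each $b$ with $2^b\ge M_i$, replace $Q_b(u)$ by
$$Q_b(u)-\sigma_b\big(u-(\tau+1)^{(b)}\big)\big(u-\tau'^{(b)}\big).$$
This gives a parameter $\tilde\theta$ whose plan consists of the first $i-1$ levels. By translation invariance of Haar measure, its keys are uniform and independent of $(\tau,\tau',a_1,a_2,\ldots)$. Also, $x_{\tilde\theta}(\tau')=x_\theta(\tau')$.

The *reference run* is the run with budget $n_i$ on $\tilde\theta$, with initial phase $\tau$ and the same internal randomness as the true run. Let $y$ be its prediction at the test point. Let $G$ be the event that

- it reads at most $T_i$ examples;
- the phases $\tau+1,\ldots,\tau+T_i$ lie in one segment of size $M_i$;
- no level before $i$ captures $\tau'$;
- no phase whose label it requests is congruent to $\tau'$ modulo $N_i$.

Then $\mathbb P(G)\ge1-\frac1{16}-\frac1{16}-\frac14-\frac18=\frac12$. The reference run and $\tau'$ are jointly independent of $a_i,a_{i+1},\ldots$. On $G$, the two runs have the same first $T_i$ unlabeled examples. They therefore coincide unless some requested phase is congruent to $a_j$ modulo $N_j$ for some $j\ge i$.

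Condition on the reference run and $\tau'$, and suppose $G$ holds. If $y=+1$, then with probability at least
$$1-(n_i+1)\sum_{j\ge i}\frac1{N_j}\ge\frac12,$$
neither $\tau'$ nor any requested phase satisfies such a congruence. The true run then makes a false positive. If $y=-1$, then with probability at least $1/(2N_i)$, we have $a_i\equiv\tau'\pmod{N_i}$ and no requested phase satisfies such a congruence. The true run then errs at $\tau'\in P_i$.

Define
$$F_i(\theta)=\mathbb P(\text{false positive}\mid\theta)+N_i\,\mathbb P(\text{error and }\tau'\in P_i\mid\theta).$$
We have shown that $\mathbb EF_i\ge1/4$. Since $0\le F_i\le2$, Fatou's lemma, used as in [2], gives a $\theta$ with $\limsup_iF_i(\theta)\ge1/4$. Finally, $F_i(\theta)\le8n_i\,\mathbb E[er(h_{n_i})\mid\theta]$, which proves (b). ∎

## Open Problems

Among the five classical mixing conditions [4], Theorems 1 and 2 settle four. Every VC class has an activizer under $\psi$-mixing and $\phi$-mixing, and this fails under $\beta$-mixing and $\alpha$-mixing. The case of $\rho$-mixing remains open. For general ergodic processes, we obtained an activizer in the full sense of Definition 2 when the law of the process is known, but lost a logarithmic factor in accuracy when only the marginal is known. We do not know whether this loss is necessary. It would also be interesting to characterize the classes that have an activizer under all ergodic processes. Thresholds do, since binary search labels $2^n-1$ examples with $n$ requests, while halfspaces in $\mathbb R^3$ do not. Finally, the class in Theorem 3 is artificial, and we do not know whether the same failure can occur for a semialgebraic class.
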